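# Orientability and the Girth of Directed Networks in the CONGEST Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The girth of a directed network is the least weight of a directed cycle. In planar networks of hop diameter $D$, the best known CONGEST algorithm for it takes $\tilde O(D^2)$ rounds, and a recent paper on exact shortest paths [Sen26] asks for $\tilde O(D)$. We ask how the complexity depends on the surface in which the network is drawn, and we show that orientability decides it.

Fix a closed surface, and let the network come with an embedding in it and with nonnegative integer weights of polynomial size. If the surface is orientable, the girth takes $\tilde O(D)$ rounds with high probability. If it is not, $\tilde O(D^2)$ rounds suffice and $\tilde\Omega(\min\{D^2,n^{2/3}\})$ rounds are necessary. So for $D\le n^{1/3}$ the complexity is $\tilde\Theta(D)$ on the sphere and the torus, and $\tilde\Theta(D^2)$ on the projective plane and the Klein bottle.

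In the plane we also obtain the value of a directed global minimum cut in $\tilde O(D)$ rounds, while exact distance labels obey the lower bound above. As a tool, we solve shortest paths with negative weights in $\tilde O(D)$ rounds on every fixed surface. The $\tilde O(D)$-round algorithms use exhaustive local search, which the model allows.

## 1 Introduction

### 1.1 Shortest cycles in embedded networks

A CONGEST algorithm runs on the $n$ vertices of its input graph. In each round, $O(\log n)$ bits may cross each edge in each direction, and only rounds are counted. The hop diameter $D$ ignores weights and directions. The problems below need $\Omega(D)$ rounds, and on sparse networks one hopes to match this up to logarithms.

We study the *girth*. Each direction of each edge has its own weight, possibly infinite, and all vertices have to learn the least weight of a cycle. The girth of the dual of a planar network is the value of its *directed global minimum cut*, the least total capacity leaving a nonempty proper set of vertices.

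Our question comes from two parts of [Sen26]. Its Dual Distance Lemma holds on every surface, but does not cover the girth. Its minimum cut algorithm finds a shortest cycle around an annulus, using that such cycles can be chosen not to cross. In a Möbius band, any two cycles that go around once must meet. Does this only defeat one algorithm, or does the surface change the complexity of the problem?

### 1.2 Previous work

The bounded diameter decomposition of [LP19] gives exact distance labels for planar networks in $\tilde O(D^2)$ rounds. The same bound is known for the directed girth [P20] and for directed global minimum cut [ADPW25]. Improving either to $\tilde O(D)$ is left open in [Sen26, Sec. 9]. The girth of an *undirected* planar network takes $\tilde O(D)$ rounds [ADPW25].

Approximate single-source shortest paths (SSSP) in planar digraphs take $\tilde O(D/\varepsilon)$ rounds [LTY26]. Under a Label Hypothesis modelled on that work, exact SSSP takes $\tilde O(D)$ rounds, or $D\cdot n^{o(1)}$ with negative weights [Sen26]. Some planar problems are much harder: the weighted diameter needs $\tilde\Omega(n)$ rounds even for small $D$ [ACK20].

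Sequentially, the directed girth takes near-linear time in the plane and for bounded genus [MNNW18]. Orientability is known to matter for minimum-cost integer circulations in a given homology class, although that problem is polynomial on each fixed surface [MSW21]. We know of no earlier CONGEST problem whose complexity on a fixed surface was shown to depend on orientability.

### 1.3 Results

In Table 1 the surface is fixed, the embedding is known, and weights are integers of polynomial size. Upper bounds hold with high probability.

| Problem | Surface | Rounds | Previous, planar |
|---|---|---|---|
| Directed girth | orientable | $\tilde O(D)$ | $\tilde O(D^2)$ [P20] |
| Directed girth | non-orientable | $\tilde O(D^2)$ and $\tilde\Omega(\min\{D^2,n^{2/3}\})$ | |
| Value of a directed global minimum cut | plane | $\tilde O(D)$ | $\tilde O(D^2)$ [ADPW25] |
| Exact directed distance labels | plane | $\tilde\Omega(\min\{D^2,n^{2/3}\})$ | $\Omega(D)$ |
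| SSSP, negative weights | any | $\tilde O(D)$ | $D\cdot n^{o(1)}$, given the Label Hypothesis [Sen26] |

*Table 1. The first two rows are the main result: the Orientable Girth Theorem and the Non-orientable Girth Theorem.*

By the last row, single-source distances do not distinguish the two kinds of surface. By the fourth row, exact labels cannot give the first row, even in the plane.

### 1.4 How the proofs fit together

**Distances.** As in [P20, LTY26], each region of a separator hierarchy sends a short description of its boundary distances to its parent. As in [LTY26], the parent replaces the region by a planar graph that fits the description. We add a top-down pass that turns these graphs into a potential. Subtracting half of the potential halves the negative weights at one level of the hierarchy. This adapts the boosting of [RHMGZ23] to negative weights.

**Orientable surfaces.** We reduce the girth to polylogarithmically many tests for a negative closed walk. Some shortest cycle meets a given shortest path in at most one subpath [CFN04, MNNW18]. From this we derive two cases.

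In the first case the cycle has one of constantly many nonzero homology classes in a punctured surface. A linear program of constant dimension then gives its weight. Such programs, and their integrality on orientable surfaces, go back to [CEN12, DHK11].

In the second case the cycle bounds a subtree of a dual spanning tree. A centroid decomposition of that tree finds it with the test of [MN95]. This replaces the recursion of [CFN04], and it avoids the repeated incisions of [Sen26].

**Non-orientable surfaces.** We join two grids that encode matrices, in the style of [GPPR04, AD16], by a long corridor with a tree above it, in the style of [DS+12]. The distances across each grid contain a product term that hides the encoded bits. In the plane the two product terms add up. If half of the corridor passes through a crosscap, they cancel, and the girth decides set disjointness on $\Theta(D^2)$ bits.

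### 1.5 Verification and status

The upper bounds rest on the three published results in Section 2.3, and the lower bounds on communication complexity. The Label Hypothesis is not assumed. We do not claim polynomial local time, and the polylogarithmic factors depend on the surface. The proofs were written by an AI system. They have not been machine-checked, tested numerically or reviewed by a human expert.

Section 3 treats distances, Section 4 orientable surfaces and Section 5 non-orientable ones. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Model, embedded graphs and circulations

The network $G=(V,E)$ is simple and connected. An edge has two *darts*, $d$ and $\operatorname{rev}d$, each with a weight $w(d)$. The weight $\infty$ marks a missing direction. A *cycle* is a closed walk that repeats no vertex and no edge, and the *girth* is the least weight of a cycle. If $d$ followed by $\operatorname{rev}d$ is also to count as a cycle, one more aggregation accounts for it. A *negative closed walk* may repeat edges. For a function $\pi$ on $V$ we write $\nabla\pi(u\to v)=\pi(v)-\pi(u)$.

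**Embeddings.** The network is drawn in a fixed closed surface $\Sigma$, and each vertex knows the cyclic order of its edges. If $\Sigma$ is orientable, these orders follow one orientation. Otherwise the ends of each edge also know whether their orders agree along it. We may assume that every face is a disc, since the surface defined by these data has no larger Euler genus and is orientable if $\Sigma$ is. We identify the edges of $G$ with those of its dual $G^*$.

Let $T$ be a spanning tree with root $r$. Let $T^*$ be a spanning tree of $G^*$ that avoids $T$, and let $L$ be the set of the remaining edges. The *cut graph* $K$ consists of $r$, of $L$, and of the paths of $T$ from $r$ to the ends of $L$. Then $|L|$ is the Euler genus, and $\Sigma\setminus K$ is an open disc [E03].

Our auxiliary networks have $O(n)$ nodes and hop diameter $\tilde O(D)$, and $G$ simulates each of their rounds in $O(1)$ rounds. We remove their loops and parallel edges by subdivision, with weight $0$ on the added pieces.

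**Circulations.** A *circulation* is a real function $Z$ on darts with $Z(\operatorname{rev}d)=-Z(d)$ and net outflow $0$ at every vertex. For $w\ge0$ its cost is $w(Z)=\sum_d w(d)\max\{Z(d),0\}$. A closed walk defines an integer circulation whose cost is at most the weight of the walk. Conversely, following the positive darts of a nonzero circulation leads to a cycle, so

$$\text{girth}\le w(Z)\quad\text{for every nonzero integer circulation } Z. \tag{1}$$

Hence contracting a forest whose darts all have weight $0$ preserves the girth. Indeed, a cycle of the contracted graph lifts to a cycle, and a cycle of the original graph projects to a nonzero circulation.

If $\chi$ is a function on darts with $\chi(\operatorname{rev}d)=-\chi(d)$, then $\chi(Z)$ is the sum of $\chi(d)Z(d)$ over one dart of each edge. On an oriented surface, every function $\varphi$ on the faces gives the circulation

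$$\partial\varphi(d)=\varphi(\operatorname{left}d)-\varphi(\operatorname{right}d).$$

For a set $S$ of faces, $\partial S$ is this circulation for the indicator function of $S$.

### 2.2 The face-disjoint graph

We use the graph $\hat G$ of [ADPW25], with one more edge for each edge of $G$. It has a *star centre* for each vertex and a node for each corner of a face. There are three kinds of edges.

- *Star edges* join each star centre to the corners at its vertex.
- Each edge $e$ of $G$ has two *side edges*, one along each side of $e$, which join the corners at the two ends of that side. The side edges of a face form a cycle inside it.
- At each end of $e$, a *rim edge* crosses $e$ and joins the two corners next to $e$.

The graph $\hat G$ is drawn in $\Sigma$, has hop diameter at most $3D+2$, and is built locally together with its embedding. Only side edges join nodes simulated by different vertices. Contracting them shows that $G^*$ is a minor of $\hat G$.

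### 2.3 Results used as black boxes

**Aggregation** [GH21, GZ22]. In a network embedded in a fixed surface, the following take $\tilde O(D)$ rounds on any minor, also on disjoint connected subgraphs of it at once: computing a sum or a minimum, computing and rooting a spanning tree, and computing subtree sums and a centroid of a tree.

Subtree sums mark tree paths. So, working in $G$ and $\hat G$, we obtain $T^*$, $L$ and $K$ from $T$ in $\tilde O(D)$ rounds.

**Decomposition** [LP19, Secs. 4.1 and 4.2], with the embedding algorithm of [GH16]. In a planar network, a rooted tree of *bags* of height $O(\log n)$ is computed in $\tilde O(D)$ rounds with high probability. It has these properties.

- A bag $X$ is a connected subgraph of diameter $\tilde O(D)$ with a set $H_X$ of $\tilde O(D)$ vertices. The root is the whole network.
- Every vertex of $X$ outside $H_X$ lies in exactly one child, and every edge of $X$ between two such vertices lies in a child. For a leaf, $H_X$ contains all its vertices.
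- Every edge lies in at most two bags of each depth. Vertices know the bags of their edges and whether they belong to $H_X$.

**Approximate labels** [T04]. The vertices of a planar digraph with at most $n$ vertices and weights in $\{0,\dots,N\}$ have labels of $\varepsilon^{-1}\log^{O(1)}(nN)$ bits with the following property. The labels of $u$ and $v$ alone determine a number between $\operatorname{dist}(u,v)$ and $(1+\varepsilon)\operatorname{dist}(u,v)$. We only compute such labels inside a single processor.

## 3 Distances with negative weights

**Distance Theorem.** *Let $G$ be embedded in a fixed surface, orientable or not. Let every dart weight be $\infty$ or an integer of polynomial size and any sign, and let $r$ be a vertex. In $\tilde O(D)$ rounds, with high probability, all vertices learn whether there is a negative closed walk. If there is none, every $v$ learns $\operatorname{dist}(r,v)$.*

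First replace every vertex by a balanced binary tree whose darts have weight $0$, and attach its edges to the leaves in cyclic order. This preserves the surface, distances, the existence of negative closed walks and, for nonnegative weights, the girth. The hop diameter grows by a factor $O(\log n)$. So in this section $G$ has maximum degree $3$.

### 3.1 Regions

**Region Lemma.** *On every fixed surface, $\tilde O(D)$ rounds suffice with high probability to compute a rooted tree of vertex sets, the regions, with root $V$ and height at most $H=O(\log n)$, such that:*

- (R1) *Every region is the disjoint union of its children and of $\tilde O(D)$ further vertices, its hubs. No edge joins two different children. The vertex $r$ is a hub of the root.*
- (R2) *Every region except the root induces a subgraph that is drawn in an open disc.*
- (R3) *Any $\tilde O(D)$ bits held in a region can be told to all its vertices in $\tilde O(D)$ rounds, for all regions of one depth at once.*

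*Proof.* Let $K$ be the cut graph of a breadth-first tree with root $r$. It has $O(D)$ vertices and edges, and its vertices are the hubs of the root.

Cut $G$ open along $K$: a vertex of $K$ gets one copy for each corner of $K$ at it, and an edge of $K$ gets two copies. If $L=\emptyset$, nothing is cut. The result $G'$ is planar. Its hop diameter is $O(D)$, since the boundary has $O(D)$ edges and every other vertex reaches it along the breadth-first tree.

Apply the decomposition to $G'$. For the root bag $X$ let $U_X=V\setminus V(K)$; this is the only child of the region $V$. For a child $Y$ of any bag $X$, let $U_Y$ consist of the vertices of $U_X\setminus H_X$ that lie in $Y$. The hubs of $U_X$ are $U_X\cap H_X$, and empty regions are dropped.

By induction, every edge with both ends in $U_X$ belongs to $X$. If neither end is a hub, the edge lies in a child, which is the unique child of both ends. This gives (R1). Property (R2) holds since $\Sigma\setminus K$ is an open disc. For (R3), pipeline over a breadth-first tree of $X$, or of $G$ for the root. Each edge of $G$ serves at most four bags of one depth. ∎

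A *port* of a region $U$ is a dart that leaves $U$. We regard it as a half-edge at its tail, named by the identifiers of its ends. Distances between ports are distances between the vertices that carry them. By (R1), a port of a child of $U$ ends at a hub of $U$ or of an ancestor of $U$. Degrees are at most $3$, so the children of $U$ have $\tilde O(D)$ ports in total.

### 3.2 Summaries and potentials

In this subsection $\Sigma$ is oriented. Take $H\ge1$ and $\rho=1+1/(3H)$, so that $\rho^{2H}\le2$. Weights are rationals of polylogarithmic length with a known bound and a known common denominator. We treat them as integers when we form labels.

A *patch* is a graph on at most $n$ vertices with nonnegative dart weights of this kind, with named half-edges called ports, and with a cyclic order at every vertex. We require that degrees, counting ports, are at most $3$, and that every component has genus $0$ and contains a port. By (R2), a region $U\ne V$ with nonnegative weights inside it gives a patch $G[U]$.

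The *type* of a patch consists of the partition of its ports by components and of the permutation that sends each port to the next port along its face. Its *summary* consists of its type and of approximate labels, with $1+\varepsilon=\rho$, for the vertices that carry its ports. Here we fix one labelling for each patch.

A summary has $\tilde O(1)$ bits per port. In two patches with the same summary, the distances between ports differ by a factor of at most $\rho$.

We define two graphs for each such region, from the leaves upward.

- The *model* $M_U$ arises from $G[U]$ by replacing $G[Y]$ with $R_Y$ for every child $Y$.
- The *representative* $R_U$ is a patch with the summary of $M_U$ and with as few vertices as possible. Ties are broken by a fixed rule.

A processor finds $R_U$ from the summary by exhaustive search. The hubs of $U$ and the ports of its children are the *marked points* of $M_U$. Each stands for a vertex of $U$.

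**Summary Lemma.** *The model $M_U$ is a patch with the type of $G[U]$ and at most $|U|$ vertices. Distances between marked points in $M_U$, and between ports in $R_U$, are at least $\rho^{-H}$ times the corresponding distances in $G[U]$.*

*Proof.* Suppose that a patch has $c$ components and that its permutation has $z$ cycles. By Euler's formula, its number of vertices, minus its number of edges, plus its number of faces without a port, is $2c-z$. This depends only on the type.

Now replace a patch inside a larger graph by one of the same type. The components of the larger graph before and after correspond one to one. So do the face walks through ports of the replaced patch, and they meet all ports in the same order. Hence the type, the number of components and the Euler characteristic of the larger graph are unchanged. So its components still have genus $0$.

By induction $R_Y$ has the type of $G[Y]$ and at most $|Y|$ vertices, which proves the first claim. For the second, split a walk of $M_U$ at the ports of the children. If $U$ has depth $i\ge1$, induction gives the factor $\rho^{i-H}$ for $M_U$, and hence $\rho^{i-H-1}$ for $R_U$. ∎

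Fix a depth $j$. A dart is *inner* if both its ends lie in one region of depth $j+1$. It is *outer* if it is not inner and both its ends lie in one region of depth $j$.

**Relaxation Lemma.** *Let $x$ be finite weights with $x\ge0$ on inner darts and $x\ge-\Gamma$ on outer darts, where $\Gamma\ge0$. Each of the following takes $\tilde O(D)$ rounds.*

- (a) *Either report correctly that $x$ has a negative closed walk, or compute $\pi:V\to[-n\Gamma,0]$ with $\nabla\pi\le x$ on outer darts and $\nabla\pi\le2x$ on inner darts.*
- (b) *If $j=0$ and $x\ge0$, compute $\pi$ with $\pi(r)=0$, $\pi\ge\operatorname{dist}_x(r,\cdot)$ and $\nabla\pi\le2x$.*

*The common denominator grows by a factor of at most $(3H)^{2H}$.*

*Proof.* *Upward.* For the depths $H,\dots,j$ in turn, the vertices of each region learn the edges and cyclic orders at its hubs and the summaries of its children. These are $\tilde O(D)$ bits, so (R3) applies. At depths greater than $j$ they then compute the model and its summary. The rest needs no communication, except to announce a negative closed walk.

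*Depth $j$.* Let $a_i=\rho^{H+i}$, so $\rho^H\le a_i\le2$ for $0\le i\le H$. For a region $U$ of depth $j$, form $Q_U$ from $G[U]$ by replacing each child $Y$ with $R_Y$, its weights multiplied by $a_j$. By the Summary Lemma, this shortens no distance between the ports of a child. So a negative closed walk in $Q_U$ yields one in $G[U]$, and we report it.

Otherwise, for (a), let $\pi(v)$ be the least weight of a possibly empty walk of $Q_U$ that ends at $v$. It lies in $[-n\Gamma,0]$. For (b), let $\pi$ be the distance from $r$ in $Q_V$. In both cases $\nabla\pi$ is at most the weight on every dart of $Q_U$. Vertices in no region of depth $j$ get $\pi=0$.

*Downward.* A region $Y$ of depth $i>j$ inherits values at its ports, and these satisfy

$$\pi(q)-\pi(p)\le a_{i-1}\operatorname{dist}_{R_Y}(p,q)\le a_i\operatorname{dist}_{M_Y}(p,q).$$

Extend them to $M_Y$ by

$$\pi(v)=\min_p\bigl(\pi(p)+a_i\operatorname{dist}_{M_Y}(p,v)\bigr),$$

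where $p$ runs over the ports of $Y$. This is finite, since every component has a port. By the first inequality, it keeps the value of every port. It also satisfies $\nabla\pi\le a_i\cdot\text{weight}$ on $M_Y$, which gives the first inequality for the children of $Y$.

A vertex of $G$ takes its value in the region of which it is a hub. The value of each port that it carries is passed down unchanged to that region. So the value of a marked point is the value of the vertex it stands for.

An outer dart is a dart of some $Q_U$, so $\nabla\pi\le x$ on it. An inner dart is a dart of $M_Y$ for the deepest region $Y$ that contains both its ends, so $\nabla\pi\le2x$ on it.

For (a), all values are at least $-n\Gamma$, and we finally replace $\pi$ by $\min\{\pi,0\}$. This does not change the ends of outer darts, and it keeps $\nabla\pi\le2x$ wherever $x\ge0$. For (b), the values of the hubs of $V$ and of the ports of its child are at least their distances from $r$. Since $a_i\ge\rho^H$, the Summary Lemma passes this on to the marked points of every model. ∎

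### 3.3 The algorithm

*Proof of the Distance Theorem.* Replace $\infty$ by a sufficiently large polynomial weight, and let $W\ge1$ bound all absolute weights. Assume first that $\Sigma$ is oriented. Let $\delta=1/(2n)$.

*Negative closed walks.* We maintain a potential $\psi$, initially $0$, and weights $x$. These equal $w-\nabla\psi$, plus $\delta$ on the darts treated so far. There is one stage for each $j=H,\dots,0$. At its start, the treated darts are the inner ones, and $x\ge0$ on them. With $\Gamma=W+2\max|\psi|$, we have $x\ge-\Gamma$ on the outer darts.

Apply part (a) of the Relaxation Lemma and add $\pi/2$ to $\psi$. The new weights $x-\nabla\pi/2$ are nonnegative on inner darts and at least $x/2\ge-\Gamma/2$ on outer darts. Halve $\Gamma$ and repeat until $\Gamma\le\delta$. Then add $\delta$ to the outer darts, which makes them nonnegative and ends the stage.

A stage changes $\psi$ by at most $n\Gamma$, for its initial $\Gamma$. So the initial $\Gamma$ grows by a factor of at most $2n+1$ per stage and is always $2^{O(\log^2n)}$. There are $O(\log^3n)$ calls in total, and all numbers keep polylogarithmic length.

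A closed walk that is negative for $x$ is negative for $w$. If none is reported, we end with $w+\delta-\nabla\psi\ge0$. Then a closed walk without repeated vertices has $w$-weight at least $-1/2$, and hence at least $0$.

*Distances.* Start from $x=w+\delta-\nabla\psi$. Apply part (b) and replace $x$ by $x-\nabla\pi/2\ge0$. The distance from $r$ to $v$ drops by exactly $\pi(v)/2$, which is at least half of it. After $O(\log^2n)$ repetitions all distances from $r$ are below $1/4$.

The sum of the drops, plus $\psi(v)-\psi(r)$, now underestimates $\operatorname{dist}_{w+\delta}(r,v)$ by less than $1/4$. This distance exceeds $\operatorname{dist}_w(r,v)$ by less than $1/2$. So rounding to the nearest integer gives $\operatorname{dist}_w(r,v)$.

*Non-orientable surfaces.* Pass to the orientable double cover, which has two copies of each vertex with opposite cyclic orders. Take the component of one copy of $r$. It has bounded genus. Its hop diameter is $O(D)$, since every node is within $D$ hops of one of the two copies of $r$. Closed walks project to closed walks, and a closed walk of $G$ traversed twice lifts to a closed walk. The distance to $v$ is the least distance to a copy of $v$. ∎

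## 4 The girth on orientable surfaces

**Orientable Girth Theorem.** *Let $G$ be embedded in a fixed orientable surface, with dart weights in $\{0,\dots,n^{O(1)}\}\cup\{\infty\}$. All vertices learn the girth in $\tilde O(D)$ rounds with high probability.*

Let $g$ be the genus, and assume that $G$ is not a tree. If $W$ bounds the finite weights, replace $\infty$ by $nW+1$ and then every weight $w$ by $(n+1)w+1$. The old girth is recovered by integer division by $n+1$, and a result above $nW$ means $\infty$. So from now on all weights are positive integers.

The Distance Theorem gives a shortest-path tree $T$ from a vertex $r$. Let $T^*$, $L$ and $K$ belong to this tree, so $|L|=2g$.

### 4.1 The structure of a shortest cycle

Let $C$ be a shortest cycle with as few edges outside $T$ as possible. The next lemma is [MNNW18, Lemma 1] for all paths from the root at once.

**Tree Path Lemma.** *If $u$ is an ancestor of $v$ in $T$ and both lie on $C$, then every edge of the tree path from $u$ to $v$ is an edge of $C$.*

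*Proof.* Otherwise both paths of $C$ between $u$ and $v$ contain an edge outside $T$. Replace the one from $u$ to $v$ by the tree path. The resulting closed walk is no heavier than $C$. Its circulation is nonzero, because its edges outside $T$ do not cancel. The positive darts of this circulation contain a shortest cycle with fewer edges outside $T$ than $C$, a contradiction. ∎

Let $f_0$ be a face at $r$. Let $F_0$ consist of $f_0$ and the faces on both sides of the edges of $L$.

For a circulation $Z$, let $\varphi_Z$ be the unique function on faces with $\varphi_Z(f_0)=0$ and $\partial\varphi_Z=Z$ on $T^*$. The circulation

$$Z^0=Z-\partial\varphi_Z$$

vanishes on $T^*$. So it is the combination of the fundamental cycles of $L$ in $T$ whose coefficients are its values on $L$. In particular, it vanishes outside $K$.

The *signature* $\eta(Z)\in\mathbb R^\beta$ lists the values of $Z$ on one fixed dart of each edge of $L$, and the values of $\varphi_Z$ on $F_0\setminus\{f_0\}$. Here $\beta\le6g$. In the notation of Section 2.1, the signature is given by vectors $\eta(d)\in\{0,\pm1\}^\beta$. The darts learn these vectors by marking the paths of $T^*$ from $f_0$ to $F_0$. In the plane, $\beta=0$ and every signature is zero.

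**Structure Lemma.**

- (a) *Every entry of $\eta(C)$ is an integer of absolute value at most $8g$.*
- (b) *If $\eta(C)=0$, then $C=\pm\partial S$ for a set $S$ of faces such that $f_0\notin S$, $S$ is connected in $T^*$, and no edge of $K$ has both its faces in $S$.*

*Proof.* (a) Let $g\ge1$. The values of $C$ on $L$ lie in $\{0,\pm1\}$. Consider a closed curve that follows the boundary of the disc $\Sigma\setminus K$ just inside it. It visits every face of $F_0$. It crosses only edges outside $K$, once for each of their ends on $K$. On these edges $\partial\varphi_C=C$. So $\varphi_C$ changes along the curve only where an edge of $C$ is crossed, and then by $1$.

At most $4g$ tree paths from $r$ cover the vertices of $K$. By the Tree Path Lemma, each meets $C$ in at most one subpath. So each accounts for at most two of these crossings.

(b) If $\eta(C)=0$, then $\varphi_C$ vanishes on $F_0$ and $C^0$ vanishes on $L$. Hence $C=\partial\varphi_C$. Choose $\sigma=\pm1$ such that $\sigma\varphi_C$ has a positive maximum. Let $S$ be a component, in $G^*$, of the faces that attain it. Then $S\cap F_0=\emptyset$. The circulation $\partial S$ is nonzero, has values in $\{0,\pm1\}$, and is positive only where $\sigma C$ is. Since $C$ is a cycle, $\partial S=\sigma C$.

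Call a vertex or an edge *interior* if all its faces lie in $S$. A vertex with faces both in $S$ and outside $S$ lies on $C$. We claim:

> If the edge $e$ of $T$ from $u$ to its child $v$ is interior, then so is every vertex of the subtree $T_v$.

Let $a$ be the first vertex with a face in $S$ on the tree path from $r$ to $u$. It also has a face outside $S$: either $f_0$, or a face of the preceding edge. So $a$ lies on $C$. If a vertex of $T_v$ lay on $C$, the Tree Path Lemma would put $e$ on $C$, but $e$ is interior. So $T_v$ avoids $C$. Since $v$ has a face in $S$, it is interior, and this propagates along the edges of $T_v$. The claim follows.

The edges of $L$ and their ends have a face in $F_0$, so they are not interior. Every other edge of $K$ has such an end below it in $T$. By the claim, no edge of $K$ is interior.

Finally, $S$ is connected through interior edges, and these lie in $T^*$ or in $T$. Let $e\in T$ be interior, with lower end $v$. The boundary of a thin neighbourhood of $T_v$ is a closed curve that crosses $e$ once. All other edges that it crosses lie outside $T$ and have an end in $T_v$. They are interior, so they belong to $T^*$. Thus the two faces of $e$ are joined in $T^*$ within $S$. ∎

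### 4.2 Cycles with nonzero signature

Let $g\ge1$. For $h\in\mathbb Z^\beta$, let $\operatorname{cost}(h)$ be the least cost of a *real* circulation with signature $h$.

Such a circulation exists. Take $\partial\varphi$, where $\varphi$ has the prescribed values on $F_0$ and is $0$ elsewhere, and correct the values on $L$ with fundamental cycles. This gives a known polynomial bound $B$ with $\operatorname{cost}(h)\le B$ whenever $\|h\|_\infty\le8g$.

**Rounding Lemma.** *For every nonzero $h\in\mathbb Z^\beta$, the number $\operatorname{cost}(h)$ is an integer and at least the girth.*

*Proof.* Let $Z$ be optimal. The function $\varphi_Z$ is integral on $F_0$, which contains both faces of every edge of $L$. So $Z^0$ is integral on $L$, and hence everywhere. For $\theta$ uniform in $[0,1)$, let

$$Z_\theta=Z^0+\partial\lfloor\varphi_Z+\theta\rfloor .$$

This is an integer circulation with signature $h$. On every dart, $Z_\theta(d)$ is $\lfloor Z(d)\rfloor$ or $\lceil Z(d)\rceil$, and its mean is $Z(d)$. The function $\max\{\cdot,0\}$ is linear between consecutive integers, so the mean cost of $Z_\theta$ is $w(Z)$. Hence some $Z_\theta$ is optimal. It is nonzero, and (1) applies. ∎

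**Signature Lemma.** *For $\|h\|_\infty\le8g$, the number $\operatorname{cost}(h)$ is determined by $O(\log^{\beta+1}n)$ tests for a negative closed walk in $G$, with integer weights of polynomial size.*

*Proof.* *Duality.* The number $\operatorname{cost}(h)$ is the minimum of $\sum_d w(d)y(d)$ over all $y\ge0$ that conserve flow and satisfy $\sum_d y(d)\eta(d)=h$. The dual program maximizes $\alpha\cdot h$ subject to $\nabla\pi\le w-\alpha\cdot\eta$. So

$$\operatorname{cost}(h)=\max_{\alpha\in\Phi}\alpha\cdot h,\qquad \Phi=\{\alpha\in\mathbb R^\beta: w-\alpha\cdot\eta\text{ has no negative closed walk}\}.$$

Applying this to the unit vectors and their negatives shows that $\Phi\subseteq[-B,B]^\beta$.

*A convex function.* Let $\gamma(\alpha)$ be the least $t\ge1$ such that $tw-\alpha\cdot\eta$ has no negative closed walk. It is the maximum of $1$ and of the ratios $\alpha\cdot\eta(C')/w(C')$ over all cycles $C'$. Since $w\ge1$, it is convex and $1$-Lipschitz in each coordinate. Let

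$$\Psi(\alpha)=B\gamma(\alpha)-\alpha\cdot h .$$

As $\alpha/\gamma(\alpha)\in\Phi$, we have

$$\Psi(\alpha)\ge\gamma(\alpha)\bigl(B-\operatorname{cost}(h)\bigr)\ge B-\operatorname{cost}(h),$$

with equality at an optimal point of $\Phi$. Since $\operatorname{cost}(h)$ is an integer, it suffices to find the minimum of $\Psi$ on $[-B,B]^\beta$ with error below $1/2$. A binary search on $t$ evaluates $\Psi$ with inverse polynomial error in $O(\log n)$ tests.

*Minimization.* Suppose that a convex function of one variable, with polynomial Lipschitz constant, can be evaluated on $[-B,B]$ with error $\tau$. Evaluate it at the two trisection points of the current interval, and discard the outer third next to the larger answer. By convexity, this raises the minimum over the interval by at most $2\tau$. After $s=O(\log(n/\tau))$ steps, the function varies by at most $\tau$ on what is left. One more evaluation gives the minimum with error at most $(2s+2)\tau$.

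Minimizing over one coordinate preserves convexity and the Lipschitz constant. So we can nest the search $\beta$ times, with $(2s+1)^\beta$ evaluations and error at most $(2s+2)^\beta\tau$. This is below $1/2$ for $\tau=1/(cn)$ and a large constant $c$. Every test has a polynomial common denominator, which we clear. ∎

### 4.3 Cycles with signature zero

The *parts of level 1* are the components of $T^*-f_0$. Every part $A$ chooses a centroid $c_A$, and the components of $A-c_A$ are parts of the next level. There are $O(\log n)$ levels, and the parts of one level are disjoint.

Let $P_A$ be a path of $T^*$ that starts at $c_A$ and has only its last face outside $A$. Let $\chi_A(d)$ be $1$ if $P_A$ crosses $d$ from left to right, $-1$ if it crosses from right to left, and $0$ otherwise. The sum $\chi_A(\partial S)$ telescopes, so

$$\chi_A(\partial S)=1\quad\text{whenever } c_A\in S\subseteq A. \tag{2}$$

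For a level $j$, a sign $\sigma$ and an integer $\lambda\ge0$, we weight $\hat G$ as follows.

- A side edge whose face lies in a part $A$ of level $j$ has weight $w(d)-\lambda\sigma\chi_A(d)$ in the direction of the dart $d$.
- A rim edge has weight $0$ in both directions if the edge that it crosses is not in $K$ and has both faces in the same part of level $j$.
- All other darts have weight $\infty$.

This exchanges the roles that side edges and rim edges have in the Dual Distance Lemma of [Sen26]. We say that $\lambda$ is *accepted* if there is a negative closed walk for some $j$ and $\sigma$.

**Level Test Lemma.** *If $\lambda$ is accepted, then the girth is less than $\lambda$. If $\eta(C)=0$, the converse holds as well.*

*Proof.* Take a negative closed walk without repeated nodes. It stays in the faces of one part $A$. Going back and forth on one edge has nonnegative weight, so the walk is a simple closed curve. It crosses no edge of $K$, so it lies in the open disc $\Sigma\setminus K$.

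Draw $P_A$ as an arc in the same disc. Let it cross each of its edges in the middle, together with the two side edges of that edge, and no other edge of $\hat G$. The sum of $\chi_A$ along the walk is the signed number of crossings of the curve with this arc. By the Jordan curve theorem it lies in $\{0,\pm1\}$. The walk is negative, so this sum is $\sigma$, and the $w$-weight of its side edges is less than $\lambda$.

Dropping the rim edges turns the walk into a closed walk of $G$. Its circulation $Z$ has $\chi_A(Z)=\sigma\ne0$ and cost below $\lambda$, so (1) applies.

Conversely, let $\eta(C)=0$ and $w(C)<\lambda$. Write $C=\sigma\,\partial S$ as in the Structure Lemma. The set $S$ is connected in $T^*-f_0$, so it lies in a part of level 1. Let $A$ be the part of largest level that contains it. Then $c_A\in S$, since otherwise $S$ would lie in a component of $A-c_A$.

Lift every dart of $C$ to its side edge in $S$. At a vertex of $C$, the two edges of $C$ enclose a run of corners in $S$. The edges between these corners have both faces in $S$, so they are not in $K$, and their rim edges have weight $0$. These rim edges join the lifted darts to a closed walk. By (2), its weight is $w(C)-\lambda<0$. ∎

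### 4.4 The algorithm

**Algorithm Girth.**

1. Make the weights positive and finite. Compute $T$, $T^*$, $K$ and the vectors $\eta(d)$.
2. For every nonzero $h\in\mathbb Z^\beta$ with $\|h\|_\infty\le8g$, compute $\operatorname{cost}(h)$.
3. Compute the parts of all levels, their centroids and the paths $P_A$.
4. If $1+\sum_d w(d)$ is not accepted, set $\mu=\infty$. Otherwise find by binary search an integer $\mu\ge0$ such that $\mu+1$ is accepted and $\mu$ is not.
5. Output the minimum of $\mu$ and the numbers from step 2.

*Proof of the Orientable Girth Theorem.* The binary search is possible because $0$ is not accepted. Every number compared in step 5 is at least the girth, by the Rounding Lemma and the Level Test Lemma.

If $\eta(C)\ne0$, then step 2 tries $h=\eta(C)$ by the Structure Lemma, and $\operatorname{cost}(h)\le w(C)$. If $\eta(C)=0$, then exactly the integers above the girth are accepted, so $\mu$ is the girth.

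Step 2 has constantly many vectors $h$, and step 4 makes $O(\log^2n)$ tests. So the algorithm makes polylogarithmically many calls of the Distance Theorem and of the aggregation primitives, on $G$ and $\hat G$. All vertices learn each test result, so they follow the searches in step. ∎

**Minimum Cut Corollary.** *In a directed planar network with nonnegative integer capacities of polynomial size, the value of a global minimum cut takes $\tilde O(D)$ rounds with high probability.*

*Proof.* Give each dual dart the capacity of its primal dart, which is $0$ for a missing direction. A cut is dual to a nonzero integer circulation of $G^*$ of the same cost, and every cycle of $G^*$ is dual to a cut. By (1), the value sought is the girth of $G^*$.

In $\hat G$, give one side edge of each face weight $\infty$ and its other side edges weight $0$. Give one rim edge of each edge the two dual weights, and all remaining darts weight $\infty$. The finite part is $G^*$ with every node expanded into a path of weight $0$. It has the girth of $G^*$ by Section 2.1. Apply the theorem to $\hat G$. ∎

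## 5 The girth on non-orientable surfaces

**Non-orientable Girth Theorem.** *Fix a non-orientable surface $\Sigma$, and consider networks embedded in $\Sigma$ with dart weights in $\{0,\dots,n^{O(1)}\}\cup\{\infty\}$.*

- (a) *The girth takes $\tilde O(D^2)$ rounds with high probability.*
- (b) *For all sufficiently large $n$ and $D$, an algorithm that finds the girth with probability at least $2/3$ needs $\Omega(\min\{D^2,n^{2/3}\}/\log^2n)$ rounds on some network with at most $n$ vertices and hop diameter at most $D$. This holds even if all vertices know the unweighted network and its embedding.*

### 5.1 The upper bound

*Proof of (a).* Reduce the degree to $3$ and apply the Region Lemma. Working upward, the vertices of each region $U$ learn the edges at its hubs and, for each child $Y$, the exact distances in $G[Y]$ between its ports. These are $\tilde O(D^2)$ numbers, and they determine the distances between the ports of $U$.

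For every dart $d=u\to v$ of $G[U]$ that leaves a hub, with edge $e$, the same data determine

$$w(d)+\operatorname{dist}_{G[U]-e}(v,u).$$

If finite, this is the least weight of a cycle of $G[U]$ through $d$. By (R1), every cycle passes a hub of the deepest region that contains it. So the least of these numbers is the girth. ∎

### 5.2 The twisted network

Let $k\ge3$ and $\Lambda=5k(k+1)$, and let $m$ be the power of two with $k^2\le m<2k^2$. Every dart whose weight is not stated below has weight $2\Lambda$ and is called *heavy*.

**The grid.** For $a\in\{0,1\}^{k\times k}$, the grid of $a$ has the vertices $(i,j)$ with $0\le i\le k$ and $1\le j\le k$. Put $a_{0j}=0$. For $i\ge1$ it has these darts:

- $(i-1,j)\to(i,j)$, of weight $2j+a_{ij}-a_{i-1,j}$;
- $(i,j)\to(i,j+1)$ for $j<k$, of weight $0$.

*Entry $j$* is $(0,j)$, and *exit $i$* is $(i,k)$. In clockwise order, the outer face meets the entries $1,\dots,k$ and then the exits $1,\dots,k$.

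A path from entry $j$ to exit $i$ without heavy darts descends into each of the rows $1,\dots,i$ once, in a column that is at least $j$. For a fixed row, the weight of the descent does not decrease with the column. So it is optimal to descend in column $j$. The sum telescopes, and inside the grid

$$\operatorname{dist}(\text{entry }j,\text{ exit }i)=2ij+a_{ij}. \tag{3}$$

**The corridor.** This is a grid graph with $m$ columns and $2k$ rows, named $Y_1,\dots,Y_k,X_1,\dots,X_k$ from the top. The rows $X_i$ have weight $0$ from left to right, and the rows $Y_j$ have weight $0$ from right to left. A complete binary tree is drawn above the corridor, with the vertices of $Y_1$ as its leaves.

**The network.** Let $a,b\in\{0,1\}^{k\times k}$, and define $b'$ by $b'_{j,k+1-i}=b_{ij}$. Place the grid of $a$ to the left of the corridor and the grid of $b'$ to its right. Add the following darts:

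- from the left end of $Y_j$ to entry $j$ of the left grid, of weight $0$;
- from exit $i$ of the left grid to the left end of $X_i$, of weight $0$;
- from the right end of $X_i$ to entry $k+1-i$ of the right grid, of weight $0$;
- from exit $j$ of the right grid to the right end of $Y_j$, of weight $\Lambda-2(k+1)j$.

**Twist Lemma.** *This network has $O(k^3)$ vertices and hop diameter $O(k)$, and it embeds in every non-orientable surface. Its girth is $\Lambda+\min_{i,j}(a_{ij}+b_{ij})$.*

*Proof.* The corridor has $2km=O(k^3)$ vertices. Every vertex is within $O(k)$ hops of the tree, which has depth $O(\log k)$.

*Embedding.* Read from the top, the left grid offers the corridor its entries $1,\dots,k$ and then its exits $1,\dots,k$. The right grid offers its exits $k,\dots,1$ and then its entries $k,\dots,1$. So the first three groups of connecting edges can be drawn in the plane without crossings.

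The $k$ edges of the last group arrive in exactly reversed order. Draw them through one common point, and replace a small disc around that point by a crosscap. The drawing now lies in a disc with a crosscap, which is a Möbius band. Every non-orientable surface contains one.

*Girth.* A cycle with a heavy dart has weight at least $2\Lambda$. Without heavy darts the grids are acyclic, so every other cycle traverses rows $Y_j$ and $X_i$ alternately. If it uses two or more rows $Y_j$, its weight is at least $2(\Lambda-2k(k+1))>\Lambda+2$. By (3), the least weight of a cycle that uses exactly the rows $Y_j$ and $X_i$ is

$$(2ij+a_{ij})+\bigl(2j(k+1-i)+b_{ij}\bigr)+\Lambda-2(k+1)j=\Lambda+a_{ij}+b_{ij}.\qquad∎$$

**Remark.** The network shows why the rounding of Section 4.2 needs an orientation. The lightest closed walk that traverses $Y_j,X_i,Y_{j'},X_{i'}$ in this order has weight at most $2\Lambda+2(i-i')(j-j')+4$, which can be less than $2\Lambda$. Half of it is a real circulation that goes around the band once and is cheaper than every cycle.

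### 5.3 The lower bound

Alice holds $a$, Bob holds $b$, and they share random bits. The next lemma is the simulation of [DS+12] for our network.

**Simulation Lemma.** *Alice and Bob can simulate $t<m/2$ rounds with $O(t\log^2n)$ bits of communication. Alice then knows the states of the left grid, and Bob those of the last column and the right grid.*

*Proof.* Give the left grid position $0$, column $c$ position $c$, and the right grid position $m+1$. A tree node gets the position of its leftmost leaf. An edge outside the tree changes the position by at most $1$.

If a tree edge joins a position at most $c$ to one above $c$, then its upper end has both columns $c$ and $c+1$ below it. Each level of the tree has at most one such node. So there are $O(\log m)$ such edges for each $c$.

After round $s$, Alice is to know the states at positions at most $m-s$, and Bob those at positions at least $s+1$. This holds for $s=0$.

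In round $s$, Alice can compute all messages to her new range, except those from positions at least $m-s+2$. These use $O(\log m)$ tree edges. Bob knows their senders, because $m-s+2\ge s$, and he transmits the messages. Symmetrically, Alice transmits the messages from positions at most $s-1$ to positions at least $s+1$. ∎

*Proof of (b).* Choose $k=\Theta(\min\{D,n^{1/3}\})$ so that the network has at most $n$ vertices and hop diameter at most $D$. Only weights inside the two grids depend on $a$ and $b$.

By the Twist Lemma, the girth is $\Lambda$ exactly when $a$ and $b$ have a common zero. Deciding this is set disjointness on $k^2$ elements, which needs $\Omega(k^2)$ bits even with shared randomness and error $1/3$ [KS92]. So an algorithm with $t$ rounds has $t\ge m/2\ge k^2/2$ or $t\log^2n=\Omega(k^2)$. ∎

An *exact distance labelling* gives each vertex a label, of any length, such that a fixed function of the labels of $u$ and $v$ is $\operatorname{dist}(u,v)$.

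**Label Corollary.** *Computing an exact distance labelling of a directed planar network with polynomial weights, with probability at least $2/3$, needs $\Omega(\min\{D^2,n^{2/3}\}/\log^2n)$ rounds, in the sense of part (b).*

*Proof.* Delete the right grid. The remaining network is planar. By (3), the distance from the right end of $Y_j$ to the right end of $X_i$ is $2ij+a_{ij}$. So the labels of the last column tell Bob the whole matrix $a$, which requires $\Omega(k^2)$ bits of communication. Apply the Simulation Lemma. ∎

## 6 Open questions

- Can the $\tilde O(D)$ bounds be reached with polynomial local computation? The only obstacle is the search for representatives in Section 3.2.
- Our bound for genus $g$ contains a factor $(\log n)^{O(g)}$. Is $\operatorname{poly}(g,\log n)\cdot D$ possible, and can it be reached without a given embedding?
- What is the complexity of the girth on non-orientable surfaces for $D>n^{1/3}$?
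- Outside the plane, a minimum cut need not be dual to a single cycle. Does directed global minimum cut take $\tilde O(D)$ rounds on the torus?
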